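# Cross-validatory choice of autoregressive order without mixing or spectral conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoregressions of orders $1,\dots,K_n$ are fitted by least squares to a stationary ergodic vector series with finite variance, and the order is chosen by ordinary leave-one-out cross-validation. The innovations are assumed to be conditionally sub-Gaussian with a nonsingular covariance matrix. When the best predictor is linear and of infinite order, we prove that the chosen order is asymptotically optimal for in-sample squared error, for every $K_n=o(n)$. No mixing condition, density or further condition on the spectrum is needed. Without linearity, the average loss of the chosen order still exceeds the smallest one by only $o_P(1)$. The proof rests on a bound for the Mahler measure of least squares filters, which replaces the usual control of the sample covariance matrix.

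**Keywords.** Cross-validation; autoregression; martingale differences; asymptotic optimality; long memory; Mahler measure.

## 1. INTRODUCTION

Burman and Nolan (1992) argued that leave-one-out cross-validation needs no adjustment for dependence when the loss is quadratic and the errors are martingale differences. They proved this for spline estimates of the prediction function of a Markov process. Their theorem also assumes summable $\varphi$-mixing coefficients and bounded conditional densities, neither of which appears in their heuristic argument. We ask how far the martingale property goes without such assumptions. We do so for the problem from which they took their criterion, Akaike's (1970) choice of the number of lags.

To see the difficulty, write $Y=\mu+e$, where $\mu$ is the vector of conditional means. Let $H$ be the least squares projection, with diagonal entries $h_t$, and let $\Delta=HY-\mu$. If the $h_t$ are small, the cross-validated sum of squares is approximately

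$$\|e\|^2+\|\Delta\|^2+2\Big\{\sum_t h_te_t^2-\langle e,\Delta\rangle\Big\}.$$

Cross-validation succeeds if the term in braces is small relative to the loss $\|\Delta\|^2$. For a fixed design this term has mean zero. In an autoregression $H$ depends on all the errors, and the usual remedy is to replace the inverse sample covariance matrix by its population version. That step calls for weak dependence, conditions on the spectrum and restrictions on the largest order $K_n$.

Shibata (1980) proved the efficiency of Akaike's criteria for Gaussian series with absolutely summable autoregressive coefficients and $K_n=o(n^{1/2})$. Karagrigoriou (1997) removed normality. Ing and Wei (2005) treated forecasts of the observed realization, with $K_n^{2+\delta}=O(n)$. Jirak and Köstenberger (2024) replaced independent innovations by a quantitative weak dependence condition. In these results the spectral density is bounded away from zero and infinity. Poskitt (2007) studied long autoregressions for fractional and non-invertible series. Cross-validation of autoregressions is considered by Kavalieris (1989) and Bergmeir *et al.* (2018). For a fixed design and independent errors, its optimality in the loss used here is due to Li (1987).

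We show that when the linear innovations are conditionally sub-Gaussian martingale differences, stationarity and ergodicity are the only dependence assumptions required, and any range of orders $o(n)$ may be searched. We never approximate the sample covariance matrix in operator norm. Instead we show that the fitted filters belong to a nonrandom class whose metric entropy is proportional to the order, however badly conditioned that matrix may be. Martingale inequalities can then be applied uniformly over the class.

Section 2 states the theorem and Section 3 gives examples. Section 4 collects preliminary lemmas, and Section 5 contains the proofs.

## 2. THE MAIN RESULT

Let $\{X_t:t\in\mathbb Z\}$ be a stationary ergodic process in $\mathbb R^d$ with $E|X_t|^2<\infty$. Let $\mathcal B_t$ be generated by $\{X_s:s\le t\}$, and write

$$X_t=m_t+\varepsilon_t,\qquad m_t=E(X_t\mid\mathcal B_{t-1}).$$

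Fix $b\ne0$. The variable to be predicted is $Y_t=b'X_t=\mu_t+e_t$, where $\mu_t=b'm_t$ and $e_t=b'\varepsilon_t$.

We observe $X_{1-K},\dots,X_n$, where $K=K_n$. For $1\le k\le K$, regress $Y_t$ on $X_{t-1},\dots,X_{t-k}$ over the rows $t=1,\dots,n$. Let $\hat\mu_{k,t}$ be the fitted value in row $t$, and let $\hat\mu_{k,-t}$ be the prediction for that row when it alone is omitted. Put

$$L(k)=\sum_{t=1}^n(\hat\mu_{k,t}-\mu_t)^2,\qquad \mathrm{CV}(k)=\sum_{t=1}^n(Y_t-\hat\mu_{k,-t})^2,$$

and let $\hat k$ minimize $\mathrm{CV}(k)$. The proof shows that all these fits are unique with probability tending to one.

**THEOREM 2.1.** *Let $K_n=o(n)$, and suppose that*

(i) *$\Sigma=E\varepsilon_t\varepsilon_t'$ is nonsingular;*

(ii) *for some constant $\nu$, $E\{\exp(v'\varepsilon_t)\mid\mathcal B_{t-1}\}\le\exp(\nu|v|^2/2)$ for all $v\in\mathbb R^d$.*

*Then*

$$\max_{k\le K}\Big|\mathrm{CV}(k)-\sum_{t=1}^ne_t^2-L(k)\Big|=o_P(n).\tag{2.1}$$

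*Suppose in addition that*

(iii) *each coordinate of $m_t$ lies in the closed linear span in $L^2$ of the coordinates of $X_{t-1},X_{t-2},\dots$;*

(iv) *$\mu_t$ is not a linear combination of finitely many of these coordinates.*

*Then*

$$\max_{k\le K}\frac{|\mathrm{CV}(k)-\sum_{t}e_t^2-L(k)|}{L(k)}\to^P0,\qquad\text{and hence}\qquad\frac{L(\hat k)}{\min_{k\le K}L(k)}\to^P1.\tag{2.2}$$

**REMARKS**

1. Condition (iii) says exactly that the linear innovations are martingale differences, as in Hannan and Heyde (1972). It does not require a convergent autoregressive expansion. Condition (iv) corresponds to Burman and Nolan's assumption that the prediction function is not itself a spline.

2. The innovations may be discrete and conditionally heteroscedastic. Condition (ii) holds for every bounded series and every Gaussian series. It excludes heavy tails and unbounded conditional variances.

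3. The loss is measured at the observed regressors. Shibata (1980) and Burman and Nolan (1992) average over an independent copy of the process. No claim is made here for that loss, or for the forecast at time $n+1$.

4. To predict the whole vector, add the criteria and the losses over its coordinates. Then (2.2) holds as soon as one coordinate satisfies (iv), because (iv) is used only to make the loss of order $n$ for fixed $k$.

## 3. SOME EXAMPLES

### 3.1. Linear processes

Let $\{\varepsilon_t\}$ be a scalar stationary ergodic martingale difference sequence satisfying (i) and (ii) for its own filtration. Let $X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, where $\psi(z)=\sum\psi_jz^j$ is an outer function in $H^2$ with $\psi_0=1$. The pasts of $X$ and $\varepsilon$ have the same closed span, so (iii) holds. Condition (iv) holds unless $1/\psi$ is a polynomial.

Every spectral density with an integrable logarithm arises in this way. This includes stationary fractional noise, the non-invertible series $\varepsilon_t-\varepsilon_{t-1}$, and densities that are unbounded on every interval. The innovations can be random signs. When they are independent, one may also add $\cos(\omega t+\phi)$, with $\omega/\pi$ irrational and an independent uniform phase. The sinusoid is recovered by averaging the past, so (iii) still holds.

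### 3.2. Additive splines with infinite memory

Let $B_0,\dots,B_d$ be the normalized B-splines of a fixed positive degree on $[0,1]$, with fixed knots, only $B_0$ being nonzero at $0$. Suppose that a stationary ergodic series $Z_t$ has conditional density

$$\sum_{j\ge1}\pi_j\sum_{l=0}^dB_l(Z_{t-j})\,g_{jl}(\cdot)$$

given its past. Here the $\pi_j$ are probabilities and the $g_{jl}$ are positive densities on $[0,1]$. This is an infinite-order analogue of Raftery's (1985) model.

Take $X_t=(B_1(Z_t),\dots,B_d(Z_t))'$, so that $Z_t=b'X_t$ for some $b$. Positivity of the densities gives (i), and boundedness gives (ii). The mean $m_t$ is affine in the past of $X$. Constants belong to the closed span of that past because $EX_t\ne0$, so (iii) holds. If the prediction function depends on infinitely many lags, cross-validation therefore chooses the number of lags in an additive spline fit optimally, however slowly $\pi_j$ decreases.

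## 4. PRELIMINARIES

Conditions (i) and (ii) and $K=o(n)$ are assumed from now on. By a linear change of coordinates and a rescaling of $Y$, we take $\Sigma=I$ and $|b|=1$. Constants $C$ and $c$, and those implied by $O(\cdot)$, depend only on the law of the process unless otherwise indicated. "With high probability" means with probability tending to one.

For scalar sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to sums over $1\le t\le n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

Let $\mathcal P_k$ consist of the polynomials $P(z)=\sum_{1\le j\le k}P_jz^j$ whose coefficients are real row vectors of length $d$. Write $PZ$ for the filtered sequence $\sum_jP_jZ_{t-j}$. With $\int$ denoting the mean over the unit circle, put

$$(P,Q)=\sum_jP_jQ_j',\quad |P|_2^2=(P,P),\quad |P|_\infty=\sup_{|z|=1}|P(z)|,\quad J(P)=\int\log(1+|P|^2).$$

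The same notation is used for trigonometric polynomials. Parseval's identity gives

$$\|PZ\|^2\le|P|_\infty^2\sum_{t=1-k}^n|Z_t|^2,\qquad P\in\mathcal P_k.\tag{4.1}$$

For an integrable stationary ergodic sequence $\zeta_t$, the ergodic theorem gives

$$\max_I\Big|\sum_{t\in I}(\zeta_t-E\zeta_t)\Big|=o_P(n),\tag{4.2}$$

the maximum being over intervals $I\subset[-n,2n]$. For a nonrandom unit vector $f$ and a predictable sequence $y$, the exponential supermartingale supplied by (ii) gives

$$\Pr\{|\langle f'\varepsilon,y\rangle|>\delta\|y\|^2+x/\delta\}\le2e^{-cx},\qquad\delta,x>0.\tag{4.3}$$

Call a family *small* if it has a nonrandom index set of size $\exp\{o(n)\}$. In (4.3), take $x=o(n)$ growing sufficiently fast and $\delta=(x/n)^{1/2}$. Then, uniformly over a small family of pairs $(f,y)$ and over intervals $I\subset[1,n]$,

$$|\langle f'\varepsilon,y\rangle|\le o_P(1)(n+\|y\|^2),\qquad\sum_{t\in I}(f'\varepsilon_t+y_t)^2\ge|I|-o_P(n).\tag{4.4}$$

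**LEMMA 4.1.** *The set $\{P\in\mathcal P_k:J(P)\le\tau\}$ can be partitioned into at most $\exp\{Ck(\tau+\sqrt\tau)\}$ cells of diameter at most $1$ in $|\cdot|_\infty$.*

For $r\le1$ we have $J(P/r)\le J(P)+2\log(1/r)$. Hence every subset of this set has an $r$-net of size at most

$$\exp[Ck\{1+\tau+\log(1/r)\}].\tag{4.5}$$

In particular, the net is small when $\tau$ is fixed, $k\le2K$ and $r=(k/n)^2$.

Let $G_k$ be the Gram matrix of the $kd$ regressors over rows $1,\dots,n$.

**LEMMA 4.2.** *Let $C_1=3E|X_t|^2$.*

(a) *There is a constant $\tau$ such that, with high probability, every $P\in\mathcal P_K$ with $\|PX\|^2\le C_1n$ satisfies $J(P)\le\tau$.*

(b) *Uniformly in $k\le K$, $\ \log\det G_k\ge kd\{\log n-o_P(1)\}$.*

Bold letters denote stacked vectors, such as $\boldsymbol\varepsilon=(\varepsilon_1',\dots,\varepsilon_n')'$. For a power series $\varphi$, let $T_\varphi$ be the lower triangular block Toeplitz matrix $(\varphi_{t-s})_{t,s\le n}$. Then $T_{\varphi\psi}=T_\varphi T_\psi$, and $\|T_P\|\le|P|_\infty$.

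The *shift rank* of a matrix with $n\times n$ blocks is the rank of the change produced by advancing both block indices cyclically by one. It is a version of the displacement rank of Kailath *et al.* (1979). It is at most $2d$ for $T_\varphi$, is subadditive under sums and products, and is unchanged by transposition and inversion.

**LEMMA 4.3.**

(a) *If a nonrandom matrix $D$ has zero diagonal blocks and $\|D\|\le c$, then $E\exp(\boldsymbol\varepsilon'D\boldsymbol\varepsilon)\le\exp(C\|D\|_F^2)$. The same holds for innovations stacked over any finite interval.*

(b) *Uniformly over a small family of nonrandom matrices with bounded norm and bounded shift rank, $\boldsymbol\varepsilon'D\boldsymbol\varepsilon=\operatorname{tr}D+o_P(n)$.*

(c) *Uniformly over $P,Q\in\mathcal P_{2K}$,*

$$\|P\varepsilon-T_P\boldsymbol\varepsilon\|=o_P(\sqrt n)|P|_\infty,\qquad\langle P\varepsilon,Q\varepsilon\rangle=n(P,Q)+o_P(n)|P|_\infty|Q|_\infty.$$

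Under (iii), for each $\lambda\in(0,1)$ the best linear predictor of some finite order $p$ gives a matrix polynomial $A(z)=I-\sum_{j\le p}A_jz^j$ with

$$W=AX=\varepsilon+u,\qquad u\text{ predictable},\qquad E|u_t|^2\le\lambda^2.\tag{4.6}$$

By (i), the second moment matrix of any finite stretch of $X$ is nonsingular. In that case $\det A(z)\ne0$ for $|z|\le1$ (Whittle, 1963).

**LEMMA 4.4.** *Fix $\lambda$ and $W$ as in (4.6), and fix $C_0\ge1$. Consider a small family of vectors $y=T\mathbf W+g\in\mathbb R^n$, where $T=T_\varphi$ is nonrandom and $g$ is $\mathcal B_0$-measurable. Let $T^\circ$ be defined like $T$, with $\lceil n/2\rceil$ in place of $n$.*

*To each $T$ there corresponds a nonrandom trigonometric polynomial $\xi$ with $|\xi|_\infty\le1$ such that, with high probability, every member with $\|y\|^2\le C_0\lambda n$ satisfies*

(a) *$\log\det(I+T^\circ T^{\circ\prime})\le C\lambda n$;*

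(b) *$|\xi|_2^2\le C\lambda$, and $|\langle Q\varepsilon,y\rangle-n(Q,\xi)|\le C\lambda n|Q|_\infty$ for all $Q\in\mathcal P_K$.*

*Here $C$ may depend on $C_0$ but not on $\lambda$.*

Finally, fix $\delta\in(0,1/4)$ and define, for each $k$,

$$S(z)=\sum_{1\le j\le(1+\delta)k}S_jz^j,\qquad S_j=n^{-1}\sum_{t=1}^ne_t\varepsilon_{t-j}'.$$

Thus $\langle e,Q\varepsilon\rangle=n(S,Q)$ for $Q\in\mathcal P_{(1+\delta)k}$.

Let $\chi$ be the trapezoidal function that vanishes outside $[0,1-\delta]$ and equals $1$ on $[\delta,1-2\delta]$. Let $\Pi$ multiply the $j$th coefficient of a trigonometric polynomial by $\chi(j/k)$. Two summations by parts show that its kernel $\kappa(\theta)=\sum_j\chi(j/k)e^{ij\theta}$ satisfies

$$|\kappa(\theta)|\le C_\delta k/(1+k^2\theta^2),\qquad|\theta|\le\pi.\tag{4.7}$$

Hence $|\Pi\xi|_\infty\le C_\delta|\xi|_\infty$. Also $|\Pi\xi|_2\le|\xi|_2$.

**LEMMA 4.5.** *There are $M\ge1$ and $k_0$, depending on $\delta$, such that for large $n$ the following holds with probability at least $1-\delta$. For every $k_0\le k\le K$ there is $\tilde S\in\mathcal P_{(1-\delta)k}$ with $|\tilde S|_\infty\le M(k/n)^{1/2}$ and*

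$$\big|n|S|_2^2-kd\big|+n|S-\Pi S|_2^2+n|S-\tilde S|_2^2\le C\delta k.$$

These five lemmas are proved at the end of Section 5.

## 5. THE PROOFS

Let $\hat P_k\in\mathcal P_k$ be the least squares filter and put $\Delta_k=\hat P_kX-\mu$, so that $L(k)=\|\Delta_k\|^2$. Let $h_{kt}$ be the leverage of row $t$ at order $k$. The deletion formula for least squares gives $\mathrm{CV}(k)=\sum_t(e_t-\Delta_{kt})^2/(1-h_{kt})^2$. Therefore

$$\mathrm{CV}(k)-\|e\|^2-L(k)=\sum_t\{(1-h_{kt})^{-2}-1\}(e_t-\Delta_{kt})^2-2\langle e,\Delta_k\rangle.\tag{5.1}$$

Let $\mathcal N_k$ be a $(k/n)^2$-net of $\{P\in\mathcal P_k:J(P)\le\tau\}$, with $\tau$ from Lemma 4.2. By (4.5), these nets together form a small family. Since $\|\hat P_kX\|\le\|Y\|$, with high probability there is for every $k\le K$ a $P\in\mathcal N_k$ with

$$\|\hat P_kX-PX\|\le Ck^2n^{-3/2}.\tag{5.2}$$

The theorem follows from three lemmas.

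**LEMMA 5.1.** *$h^*=\max_{k\le K,\,t\le n}h_{kt}\to^P0$.*

**LEMMA 5.2.** *Assume (iii). For every sufficiently small $\delta>0$ there is $k_0$ such that, with high probability,*

$$\Big|\sum_th_{kt}e_t^2-kd\Big|\le C\delta k\qquad(k_0\le k\le K).$$

**LEMMA 5.3.** *Assume (iii). For every sufficiently small $\delta>0$ there is $k_0$ such that, for large $n$ and with probability at least $1-C\delta$,*

$$L(k)\ge k/2,\qquad|\langle e,\Delta_k\rangle-kd|\le C\sqrt\delta\,L(k)\qquad(k_0\le k\le K).$$

**PROOF OF THEOREM 2.1.** By Lemma 5.1, the sum in (5.1) is with high probability at most $Ch^*\|Y\|^2=o_P(n)$. By (5.2) and (4.4), $\langle e,\Delta_k\rangle=o_P(n)$ uniformly in $k$. This proves (2.1).

Now assume (iii) and (iv). We have $\sum_th_{kt}\Delta_{kt}^2\le h^*L(k)$. On the events of Lemmas 5.2 and 5.3, the Cauchy–Schwarz inequality therefore shows that the sum in (5.1) equals $2kd+\{O(\delta)+o_P(1)\}L(k)$, uniformly for $k\ge k_0$. So (5.1) is $\{O(\sqrt\delta)+o_P(1)\}L(k)$ for these $k$.

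For each $k<k_0$, $L(k)/n\ge\min_{P\in\mathcal P_k}\|PX-\mu\|^2/n$. The right side has a positive limit, by (iv) and the ergodic theorem. Thus (2.1) covers these orders. Since $\delta$ is arbitrary, (2.2) follows. ∎

The next two proofs use an inequality for weighted Gram matrices. For rows $x_t$ with nonsingular Gram matrix and leverages $h_t$, the function $\theta\mapsto\log\det\sum_t\exp(\theta w_t)x_tx_t'$ is convex, by the Cauchy–Binet formula. Its derivative at zero is $\sum_th_tw_t$. Hence

$$\sum_th_tw_t\le\log\det\sum_t\exp(w_t)x_tx_t'-\log\det\sum_tx_tx_t'.\tag{5.3}$$

We also use $\log\det G\le q\log(\operatorname{tr}G/q)$ for a positive definite $q\times q$ matrix $G$.

**PROOF OF LEMMA 5.1.** Leverages increase with the order, so consider order $K$. Let $\bar h_s[I]$ and $\bar G[I]$ be the leverage and Gram matrix at order $2K$ when the rows in $I$ are used. By stationarity, Lemma 4.2(b) applies to $\bar G[I]$ for any given interval with length of order $n$.

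The leverage of row $t$ is the maximum of $y_t^2/\sum_sy_s^2$ over the regression space. It decreases when rows are added. Replacing $P$ by $z^jP$ gives

$$h_{Kt}\le\bar h_{t+j}[1+j,n+j],\qquad0\le j<K.$$

Suppose first that $K\le t\le n-K$. Then $Kh_{Kt}\le\sum_{s=t}^{t+K-1}\bar h_s[K,n]$. Apply (5.3) with $w_s=\theta>0$ on these $K$ rows and $w_s=0$ elsewhere. By (4.2), the weighted Gram matrix has trace at most $2K\{Cn+e^\theta o_P(n)\}$, uniformly in $t$. With high probability, therefore, $\theta Kh_{Kt}\le CK$ for all these $t$. Here $\theta$ can be any fixed positive number.

For $t>n-K$, put $g_s=\bar h_s[K,s]$. Then $Kh_{Kt}\le\sum_{|s-n|\le K}g_s$. As in Lai and Wei (1982),

$$g_s\le\log\det\bar G[K,s]-\log\det\bar G[K,s-1].$$

So $\sum_{n/4<s\le n/2}g_s=O_P(K)$. Since $0\le g_s\le1$, the average of $Eg_s$ over this range tends to zero. By stationarity $Eg_s$ is nonincreasing in $s$. Hence $E\max_{t>n-K}h_{Kt}\to0$.

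For $t<K$, use $g_s=\bar h_s[s,n]$ instead. Now $Kh_{Kt}\le\sum_{s=1}^{2K}g_s$, the mean $Eg_s$ is nondecreasing, and the same telescoping argument applies. ∎

**PROOF OF LEMMA 5.2.** Take $\lambda=\delta$ in (4.6). For $\theta=\pm\delta$, put

$$\omega_t=\exp(\theta e_t^2),\qquad\zeta_t=|W_t|^2+\delta^2|X_t|^2,\qquad\omega_s^*=\sup_{k\ge k_0}k^{-1}\sum_{j=1}^k\omega_{s+j}.$$

By (ii), $E\omega_t\le1+\theta+C\delta^2$ and $E(\omega_t^2\mid\mathcal B_{t-1})\le C$. Also $E\zeta_t\le d+C\delta^2$.

Centre the $\omega_t$ conditionally and apply Doob's inequality on dyadic ranges of $k$. This gives $E(\omega_s^*\mid\mathcal B_s)\le C+C\sum_{i\ge0}2^{-i/2}$, even for $k_0=1$. So $\zeta_s\omega_s^*$ is integrable. By the ergodic theorem and dominated convergence, its mean tends to $E\zeta_s\,E\omega_s$ as $k_0\to\infty$.

In the Gram matrix weighted by $\omega_t$, replace the first $k-p$ lags of $X$ by those of $W$. This transformation is unit triangular. Then multiply the last $p$ lags by $\delta$, which changes the log determinant by a constant depending on $\delta$. For large $k_0$, with high probability the resulting trace is at most

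$$\sum_{t=1}^n\omega_t\sum_{j=1}^k\zeta_{t-j}\le k\sum_{s=1-K}^n\zeta_s\omega_s^*\le nkd(1+\theta+C\delta^2)$$

for all $k_0\le k\le K$. Now (5.3) and Lemma 4.2(b) give

$$\theta\sum_th_{kt}e_t^2\le kd(\theta+C\delta^2)+C_\delta.$$

Use both signs of $\theta$, and enlarge $k_0$. ∎

**PROOF OF LEMMA 5.3.** We construct a vector $v$ in the regression space that has nearly the same inner product as $e$ with every possible error of fit.

Given $\delta$, take $M$ from Lemma 4.5. Choose $\lambda$ with $M\sqrt\lambda\le\delta^3$, and then $A$ and $W$ as in (4.6). Let $\Psi$ be a Taylor polynomial of $A^{-1}$ such that, on the unit circle,

$$\|A\Psi\|\le2,\qquad\|\Psi^{-1}-A\|\le\lambda.$$

Choose $k_0$ last, large enough in particular that $\deg A+\deg\Psi\le\delta k_0$. All statements below hold simultaneously for $k_0\le k\le K$, outside an event of probability at most $C\delta+o(1)$.

*Step 1: the vector $v$.* For $Z=X$ and $Z=u/\lambda$, and all $Q\in\mathcal P_{2k}$,

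$$\|QZ\|\le C\sqrt n\,|Q|_\infty,\qquad|\langle e,QZ\rangle|\le C\sqrt{nk}\,|Q|_\infty.$$

The first bound is (4.1). For the second, apply (4.3), with $(k/n)^{1/2}$ in place of $\delta$ and $x=Ck$, to a $\frac12$-net of the unit ball of $\mathcal P_{2k}$. The exceptional probability is at most $e^{-k}$, and linearity extends the bound to the whole ball.

Let $x=QW$ with $Q\in\mathcal P_k$, or let $x=PX$ with $P\in\mathcal P_k$ and $Q=P\Psi$. In the second case $x=QW+P(I-\Psi A)X$, and $P(I-\Psi A)=Q(\Psi^{-1}-A)$ on the circle. In both cases, therefore,

$$\|x-Q\varepsilon\|\le C\lambda\sqrt n\,|Q|_\infty,\qquad|\langle e,x-Q\varepsilon\rangle|\le C\lambda\sqrt{nk}\,|Q|_\infty.\tag{5.4}$$

Put $v=\tilde SW$. It lies in the regression space of order $k$, since $\tilde SA\in\mathcal P_k$. By (5.4) and Lemmas 4.3(c) and 4.5,

$$\|v-\tilde S\varepsilon\|\le C\delta\sqrt k,\qquad\langle e,v\rangle=kd+O(\sqrt\delta\,k),\qquad\|v\|^2=kd+O(\sqrt\delta\,k).\tag{5.5}$$

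By (iii), there is a nonrandom finite filter $a=a_n$, involving positive lags only, with $\|\mu-aX\|=O_P(1/n)$. Put $y_P=(P-a)X$. Let $\Lambda$ range over the numbers $k,2k,4k,\dots$ not exceeding $n^2$. We claim that

$$|\langle e-v,y_P\rangle|\le C\sqrt\delta\,\Lambda\qquad\text{whenever }P\in\mathcal N_k\text{ and }\|y_P\|^2\le\Lambda.\tag{5.6}$$

*Step 2: reduction to few cells.* Put $\alpha=(\lambda n/\Lambda)^{1/2}$. Solving $AX=W$ forward from time $1$ gives

$$\alpha y_P=T(P)\mathbf W+g,\qquad T(P)=\alpha T_{(P-a)A^{-1}},$$

with $g$ measurable with respect to $\mathcal B_0$. As $(k,\Lambda,P)$ varies, these vectors form a small family. By Lemma 4.4(a), every $P$ in (5.6) belongs to the nonrandom set

$$\mathcal S_{k,\Lambda}=\{P\in\mathcal N_k:\log\det(I+T(P)^\circ T(P)^{\circ\prime})\le C\lambda n\}.$$

Take $P_1,P_2\in\mathcal S_{k,\Lambda}$. Write $T_i=T(P_i)^\circ$ and $R=\alpha(P_1-P_2)\Psi/3\in\mathcal P_{2k}$. Then $T_R^\circ=(T_1-T_2)T_{A\Psi}^\circ/3$, so $T_R^\circ T_R^{\circ\prime}\preceq T_1T_1'+T_2T_2'$. Since $\log\det(I+\cdot)$ is increasing and subadditive on positive semidefinite matrices,

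$$\log\det(I+T_R^\circ T_R^{\circ\prime})\le C\lambda n.$$

Deleting the first $2K$ rows and columns cannot increase this determinant. What remains is a Toeplitz matrix of size $\ell\ge n/3$ with symbol $1+|R|^2$. By Szegő's inequality its determinant is at least $\exp\{\ell J(R)\}$ (Grenander and Szegő, 1958). Thus $J(R)\le C\lambda$.

Fix $P_2$ and apply Lemma 4.1. It partitions $\mathcal S_{k,\Lambda}$ into at most $\exp(C\sqrt\lambda\,k)$ nonrandom cells, such that $|R|_\infty\le1$ for any pair in the same cell. For such a pair, also $|R|_2^2\le2J(R)\le C\lambda$. Choose a representative of each cell. If $P_0$ represents $P$, then $Q=(P-P_0)\Psi$ satisfies

$$|Q|_\infty\le3/\alpha,\qquad|Q|_2^2\le C\Lambda/n.\tag{5.7}$$

*Step 3: variation within a cell.* Let $x=y_P-y_{P_0}=(P-P_0)X$. By (5.4), (5.7) and Lemma 4.3(c),

$$\|x-Q\varepsilon\|\le C\sqrt{\lambda\Lambda},\qquad|\langle e,x-Q\varepsilon\rangle|\le C\sqrt\lambda\,\Lambda,\qquad\|Q\varepsilon\|^2\le C\Lambda.$$

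Consequently $\|y_{P_0}\|^2\le C\Lambda$, with $C$ independent of $\delta$ and $\lambda$. Since $Q\in\mathcal P_{(1+\delta)k}$, we also obtain from (5.5) and Lemmas 4.3(c) and 4.5

$$\langle e-v,x\rangle=n(S-\tilde S,Q)+O(\delta\Lambda)=O(\sqrt\delta\,\Lambda).\tag{5.8}$$

*Step 4: the representatives.* Apply Lemma 4.4(b) to $\alpha y_{P_0}$, and let $\xi$ be the corresponding polynomial. Then $|\xi/\alpha|_2^2\le C\Lambda/n$, and

$$\langle\tilde S\varepsilon,y_{P_0}\rangle=n(\tilde S,\xi/\alpha)+O(M\sqrt{\lambda k\Lambda}).$$

By Lemma 4.5, replacing $\tilde S$ by $\Pi S$ on the right costs $O(\sqrt\delta\,\Lambda)$. Further, $n(\Pi S,\xi/\alpha)=\langle e,y^*\rangle$, where $y^*=(\Pi\xi/\alpha)\varepsilon$. Hence

$$\langle e-v,y_{P_0}\rangle=\langle e,y_{P_0}-y^*\rangle+O(\sqrt\delta\,\Lambda).\tag{5.9}$$

Since $|\Pi\xi|_\infty\le C_\delta$, Lemma 4.3(c) gives $\|y^*\|^2\le C\Lambda$.

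The sequence $y_{P_0}-y^*$ is predictable, and there is only one such sequence for each cell. Apply (4.3) to all of them, with $x=\delta^2\Lambda$. The total exceptional probability is at most

$$\sum_{k\ge k_0}\sum_\Lambda2\exp(C\sqrt\lambda\,k-c\delta^2\Lambda).$$

Because $\sqrt\lambda\le\delta^3$, this is below $\delta$ when $\delta$ is small and $k_0$ is large. Outside the exceptional event, the inner product on the right of (5.9) is $O(\delta\Lambda)$. With (5.8), this proves (5.6).

*Step 5: conclusion.* Take $P$ as in (5.2). Then $\|\Delta_k-y_P\|\,\|e-v\|=o_P(k)$ uniformly in $k$. Since $\max_kL(k)=O_P(n)$, we may use (5.6) with the least $\Lambda\ge\|y_P\|^2$. This gives

$$|\langle e-v,\Delta_k\rangle|\le C\sqrt\delta\{k+L(k)\}.$$

The residual $e-\Delta_k$ is orthogonal to $v$. So $\langle v,\Delta_k\rangle=\langle v,e\rangle=kd+O(\sqrt\delta\,k)$. By (5.5), for small $\delta$, we have $L(k)\ge\langle v,\Delta_k\rangle^2/\|v\|^2\ge k/2$. Both assertions follow. ∎

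**PROOF OF LEMMA 4.1.** We first prove a sampling inequality by the subharmonicity argument of Plancherel and Pólya; compare Lubinsky *et al.* (1987). Let $z_1,\dots,z_N$ be the $N$th roots of unity, with $N=8k$.

The function $\phi=\log(1+|P|^2)$ is subharmonic, so its mean on a circle of radius $\rho\le1$ is at most $\tau$. For $|z|=\rho>1$ we have $\phi(z)\le\rho^{2k}\log(1+|z^{-k}P(z)|^2)$. The last logarithm is subharmonic in $1/z$, so the mean of $\phi$ on this circle is at most $\rho^{2k}\tau$. The discs of radius $1/N$ about the $z_r$ are disjoint and lie in an annulus of area $4\pi/N$. The submean property gives

$$\sum_{r=1}^N\log(1+|P(z_r)|^2)\le6N\tau.$$

Round the $2dN$ real coordinates of the $P(z_r)$ towards zero to integer multiples $\gamma a_l$ of $\gamma=1/(4\sqrt{2d})$. Bernstein's inequality gives $|Q|_\infty\le2\max_r|Q(z_r)|$ for $Q\in\mathcal P_k$. So polynomials with the same integer vector $(a_l)$ are within distance $1$ of each other.

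These integer vectors satisfy $\sum_l\log(1+a_l^2)\le CN\tau$. For any $\theta\ge1$, their number is at most

$$e^{C\theta N\tau}\Big\{\sum_{a\in\mathbb Z}(1+a^2)^{-\theta}\Big\}^{2dN}\le\exp\{CN(\theta\tau+2^{-\theta})\}.$$

Take $\theta=\max(1,\tau^{-1/2})$. ∎

**PROOF OF LEMMA 4.2.** We alternate between two implications. Large residuals at one order bound $J$ at the next order, and a bound on $J$ keeps the residuals large.

Work on the event $\sum_{t=1}^{2n}|X_t|^2\le C_1n$. Let $V_i$ be the $N\times d$ matrix with rows $X_i',\dots,X_{i+N-1}'$. Let $D(j,N)$ be the Gram determinant of $(V_1,\dots,V_j)$. Let $R(j,N)$ be the Gram matrix of the residuals of $V_{j+1}$ on these columns. Then

$$D(j+1,N)=D(j,N)\det R(j,N),$$

and both $D$ and $R$ are nondecreasing in $N$.

*A deterministic bound.* Let $1\le j\le K$ and $N\le n$, and suppose that

$$D(j,N)>0,\qquad R(j-1,N)\succeq\tfrac n2I,\qquad D(j,N+1)\le2D(j,N).\tag{5.10}$$

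Let $P\in\mathcal P_j$, and let $y=\sum_sV_{j+1-s}P_s'$ be the restriction of $PX$ to times $j+1,\dots,j+N$. We show that $|y|^2\le C_1n$ implies $J(P)\le\tau$, where $\tau$ depends only on $C_1$ and $d$.

Write the elements of the complex column space as $x=\sum_{i\le j}V_i\theta_i$. Let $x_{N+1}$ be the next entry that this combination would have. The squared norm of the functional $x\mapsto x_{N+1}$ is $D(j,N+1)/D(j,N)-1\le1$. Also $|\theta_j|^2\le2|x|^2/n$.

For $l\le d$ and $|w|=1$, define an operator on the column space by

$$\Gamma x=\sum_{i<j}V_{i+1}\theta_i+w\theta_{jl}\,y=(x_2,\dots,x_{N+1})'-V_{j+1}\theta_j+w\theta_{jl}\,y.$$

The second expression shows that $\|\Gamma\|\le C_2=\sqrt2+2\sqrt{2C_1}$. It also shows that $\Gamma$ is a contraction on the subspace $\{x_{N+1}=0,\ \theta_j=0\}$. So at most $d+1$ singular values of $\Gamma$ exceed $1$.

The first expression exhibits $\Gamma$ as a nilpotent shift plus a rank-one operator. The rank-one determinant formula gives $\det(I-z\Gamma)=1-wP^{(l)}(z)$, where $P^{(l)}$ is the $l$th coordinate of $P$.

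The product of the $r$ largest moduli of eigenvalues is at most the product of the $r$ largest singular values (Weyl, 1949). Jensen's formula therefore bounds the logarithmic Mahler measure:

$$\int\log|1-wP^{(l)}|=\sum_{\text{eigenvalues }\gamma}\log^+|\gamma|\le(d+1)\log C_2.$$

Averaging over $w$ gives $\int\log^+|P^{(l)}|\le(d+1)\log C_2$. Hence $J(P)\le\tau$ with $\tau=\log(1+d)+2d(d+1)\log C_2$.

*A probabilistic bound.* Put $N_0=n-\lceil Kd\log_2(2C_1)\rceil$ and fix $\delta\in(0,1/2)$. With high probability,

$$\sum_{t=K+1}^{N_0}\{f'X_t-(PX)_t\}^2\ge(1-\delta)n\tag{5.11}$$

for all unit vectors $f$ and all $P\in\mathcal P_K$ with $J(P)\le\tau$. Indeed, $f'X-PX$ is $f'\varepsilon$ plus a predictable sequence. Apply (4.4) on $(K/n)^2$-nets for $f$ and $P$, and extend by (4.1).

Suppose that (5.10) holds with $N_0\le N\le n$. The least squares fit to $V_{j+1}f$ has squared norm at most $C_1n$, so its filter satisfies $J\le\tau$. By (5.11), $R(j,N)\succeq(1-\delta)nI$.

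*The induction.* Start at $(j,N)=(1,N_0)$. By (5.11) with $P=0$, $R(0,N_0)\succeq(1-\delta)nI$. If $D(j,N+1)>2D(j,N)$, increase $N$ by one. Otherwise increase $j$ by one. While $N\le n$, both moves preserve the property that $R(i,N)\succeq(1-\delta)nI$ for all $i<j$.

The quantity $D(j,N)/(n/2)^{jd}$ is initially at least $1$. It more than doubles when $N$ increases, and does not decrease when $j$ increases. By Hadamard's inequality it is at most $(2C_1)^{Kd}$ for $j\le K$ and $N\le n+1$. So $N$ never exceeds $n$, and we reach $j=K+1$.

At the last move (5.10) holds with $j=K$. After a time shift by $K$, the deterministic bound gives (a).

We have also shown that $R(K,n)\succeq\{1-o_P(1)\}nI$. Now $\det G_k$ is a product of $k$ residual determinants. Each comes from a regression of $X_t$ on at most $K$ lags, over rows that include $1,\dots,n-K$. The residual bound for sample size $n-K$ gives (b). ∎

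**PROOF OF LEMMA 4.3.** Part (a) is an inequality of Hanson–Wright (1971) type. We may take $D$ symmetric. The exponent is affine in each $\varepsilon_t$ separately. By (ii), the expectation does not decrease if the innovations are replaced, last first, by independent $N(0,\nu I)$ vectors. The Gaussian expectation is $\det(I-2\nu D)^{-1/2}$. Since $\operatorname{tr}D=0$, this is at most $\exp(C\|D\|_F^2)$ when $\|D\|\le1/(4\nu)$.

For (b), the off-diagonal part of $D$ has bounded norm and squared Frobenius norm $O(n)$. By (a), its quadratic form exceeds $\delta n$ in modulus with probability at most $2e^{-c_\delta n}$. A union bound over the small family shows that it is $o_P(n)$.

The change in $D$ under the cyclic shift has bounded rank and norm, and hence bounded trace norm. So $\sum_t\|D_{t+1,t+1}-D_{tt}\|$ is bounded. Summation by parts and (4.2) give $\sum_t\operatorname{tr}\{D_{tt}(\varepsilon_t\varepsilon_t'-I)\}=o_P(n)$ uniformly.

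For (c), $P\varepsilon-T_P\boldsymbol\varepsilon$ involves only the $2K$ innovations before time $1$. The first assertion thus follows from (4.1). For the second, apply (b) to $T_P'T_Q$, with $P$ and $Q$ in a $(K/n)^2$-net of the unit ball. There

$$\operatorname{tr}T_P'T_Q=\sum_j(n-j)P_jQ_j'=n(P,Q)+O(K).$$

Extend to the whole ball by (4.1). ∎

**PROOF OF LEMMA 4.4.** (a) Factor $I+T'T=U'U$ with $U$ block lower triangular, and put $\Omega_t=U_{tt}'U_{tt}$. Then $f'\Omega_tf$ is the minimum of $|w|^2+|Tw|^2$ over vectors with $w_s=0$ for $s<t$ and $w_t=f$. Since $T$ is lower triangular and Toeplitz, decreasing $t$ adds nonnegative terms to the same minimization. Hence

$$\Omega_1\succeq\dots\succeq\Omega_n\succeq I.$$

Put $t_0=\lfloor n/2\rfloor$. Let $1+\gamma$ be the largest eigenvalue of $\Omega_{t_0}$, with unit eigenvector $f$. Then

$$\log\det(I+T^\circ T^{\circ\prime})=\sum_{t>t_0}\log\det\Omega_t\le nd\gamma.$$

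Completing the square gives $|\mathbf W|^2+\|y\|^2\ge|U(\mathbf W-w^*)|^2$ for a $\mathcal B_0$-measurable vector $w^*$. The $t$th block of $U(\mathbf W-w^*)$ is $U_{tt}(\varepsilon_t+r_t)$, with $r_t$ predictable. For $t\le t_0$ we have $\Omega_t\succeq I+\gamma ff'$. So (4.4) gives, uniformly over the family,

$$|\mathbf W|^2+\|y\|^2\ge\sum_{t\le n}|\varepsilon_t+r_t|^2+\gamma\sum_{t\le t_0}(f'\varepsilon_t+f'r_t)^2\ge nd-o_P(n)+\gamma\{t_0-o_P(n)\}.$$

But $|\mathbf W|^2\le n(d+\lambda^2)+o_P(n)$. Hence $\gamma\le C\lambda$, which proves (a).

(b) Let $F=(I+TT')^{-1}$, and define

$$\xi_j=n^{-1}\sum_t(FT)_{t,t-j},\qquad|j|<n.$$

On the circle, $\xi(z)=n^{-1}\sum_{t,s}z^t(FT)_{ts}z^{-s}$. So $|\xi|_\infty\le\|FT\|\le1$. Moreover,

$$n|\xi|_2^2\le\|FT\|_F^2\le\operatorname{tr}(I-F),\qquad\operatorname{tr}(T_Q'FT)=n(Q,\xi).$$

It suffices to treat $Q$ in a $(K/n)^2$-net of the unit ball. All quadratic forms below then belong to a small family with bounded norm and shift rank. Lemma 4.3(b) applies to them, and (4.4) applies to the linear forms.

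Since $\|F^{1/2}T\|\le1$ and $|\mathbf u|^2\le2\lambda^2n$ with high probability,

$$\|F^{1/2}(T\boldsymbol\varepsilon+g)\|^2\le C\lambda n.$$

In particular $\|F^{1/2}g\|^2\le Cn$. Expanding the square gives $\operatorname{tr}(I-F)=\operatorname{tr}(T'FT)\le C\lambda n$. This proves the bound on $|\xi|_2$. It also gives

$$\|(I-F)T_Q\boldsymbol\varepsilon\|^2=\operatorname{tr}\{T_Q'(I-F)^2T_Q\}+o_P(n)\le C\lambda n.$$

Finally,

$$\langle T_Q\boldsymbol\varepsilon,y\rangle=\boldsymbol\varepsilon'T_Q'FT\boldsymbol\varepsilon+\boldsymbol\varepsilon'T_Q'Fg+\boldsymbol\varepsilon'T_Q'FT\mathbf u+\langle(I-F)T_Q\boldsymbol\varepsilon,y\rangle.$$

The first term is $n(Q,\xi)+o_P(n)$ and the second is $o_P(n)$. The last two are $O(\lambda n)$, by the Cauchy–Schwarz inequality. Lemma 4.3(c) allows $T_Q\boldsymbol\varepsilon$ to be replaced by $Q\varepsilon$. ∎

**PROOF OF LEMMA 4.5.** The first part parallels Lemma 5.3 of Burman and Nolan (1992). Let $x_t$ stack $\varepsilon_{t-1},\dots,\varepsilon_{t-k}$, and let $Z_t=\sum_{1\le s\le t}e_sx_s$. Then

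$$\Xi(k):=n\sum_{j\le k}|S_j|^2=\frac1n\sum_te_t^2|x_t|^2+\frac2n\sum_te_tZ_{t-1}'x_t.$$

By the dominated ergodic theorem, $\sup_{k\ge k_1}\big||x_t|^2/k-d\big|\to0$ in $L^2$ as $k_1\to\infty$. So the first term divided by $k$ is uniformly close to $d$ for $k\ge k_1$, with probability as near one as we wish when $k_1$ and $n$ are large.

For the second term, the martingale property gives $E(Z_{t-k-1}'x_t)^2\le Cnk$. Burkholder's inequality, applied to each coordinate, gives $E|Z_{t-1}-Z_{t-k-1}|^4\le Ck^4$. Since $E|x_t|^4\le Ck^2$, we obtain $E(Z_{t-1}'x_t)^2\le C(nk+k^3)$. The second term divided by $k$ thus has mean square at most $C(k^{-1}+k/n)$.

Apply Chebyshev's inequality along a geometric grid of ratio $1+\delta$, and use the monotonicity of $\Xi$ between grid points. For large $k_1$ and $n$, with probability at least $1-\delta/2$,

$$|\Xi(k)-kd|\le C\delta k\qquad(k_1\le k\le2K).$$

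The coefficients of $S-\Pi S$ and $S-\Pi^2S$ vanish for $\delta k\le j\le(1-2\delta)k$. For $k\ge k_1/\delta$ it follows that

$$\big|n|S|_2^2-kd\big|+n|S-\Pi S|_2^2+n|S-\Pi^2S|_2^2\le C\delta k.\tag{5.12}$$

It remains to remove the large values of $\Pi S$. Let $z_1,\dots,z_k$ be the $k$th roots of unity, and put $f_r=(n/k)^{1/2}(\Pi S)(z_r)$. Fix a coordinate $l$, a set $I$ of $q$ indices, and factors $\sigma_r\in\{\pm1,\pm i\}$. Then $\sum_{r\in I}\operatorname{Re}(\sigma_rf_r^{(l)})=\langle e,Q\varepsilon\rangle$, where the only nonzero coordinate of $Q_j$ is

$$(nk)^{-1/2}\chi(j/k)\operatorname{Re}\sum_{r\in I}\sigma_rz_r^j.$$

Parseval's identity gives $n|Q|_2^2\le q$, and (4.7) gives $|Q|_\infty\le C_\delta(K/n)^{1/2}\to0$. By Lemma 4.3(a), $E\exp\langle e,Q\varepsilon\rangle\le\exp(Cq)$.

Take a union bound over the $4^q\binom kq$ choices of $I$ and the $\sigma_r$. For a large enough constant $C$, the $q$th largest of the $|f_r^{(l)}|$ exceeds $C\{1+\log(k/q)\}$ with probability at most $k^{-3}$. Now sum over $q$, $l$ and $k\ge k_0$. For large $k_0$, with probability at least $1-\delta/2$,

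$$k^{-1}\sum_r|f_r|^4\le C\qquad(k_0\le k\le K).$$

Let $R\in\mathcal P_k$ agree with $\Pi S$ at those $z_r$ where $|f_r|\le\delta^{-1/2}$, and vanish at the others. Its coefficients are real by conjugate symmetry, and $n|R-\Pi S|_2^2\le C\delta k$. Put $\tilde S=\Pi R$. By (5.12), $n|S-\tilde S|_2^2\le C\delta k$. Finally,

$$\tilde S(e^{i\theta})=k^{-1}\sum_rR(z_r)\,\kappa(\theta-\arg z_r),$$

so (4.7) gives $|\tilde S|_\infty\le C_\delta(k/n)^{1/2}$. ∎
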